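# The Limits of Constant Regret in Sequential Bayesian Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that finds items by asking yes-or-no questions can learn from past searches to ask fewer of them. Wen et al. (2013) noted that their Bayesian optimal algorithm SBS\* has bounded total regret, and asked for practical bounds of this kind. Consider $M$ items, $n$ questions, and i.i.d. targets. Let $D=\min\{M,n\}$, let $N^*$ be the optimal expected number of questions, and let $\Delta$ be the gap between the two lowest policy costs. For large $D$, optimal cost at most $\nu\in[3,D]$, and $\Delta\le D^{-7}$, we prove that every algorithm has worst-case total regret $\Omega(\nu D^2/\Delta)$, and that this is tight up to a factor $O(\log^3 D)$. The upper bound uses a new algorithm whose guarantee does not involve $M$ once $M\ge n$. Like SBS\*, it may take exponential time. SBS\* itself falls short: if also $M\le 2^{n/2}$ and $\Delta\le M^{-10}$, its worst-case regret under the uniform prior is $\Theta(\nu MD/\Delta)$. Finally, we give an instance, with some items of probability zero, where the regret of our algorithm is polynomial in $n$ and that of SBS\* is exponential under every Dirichlet prior of total weight at most $M$.

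## 1. Introduction

A catalog of movies or songs can be navigated by questions about attributes, such as genres. A few attributes describe many items, and the best order of the questions depends on the taste of the user. A system that does not know this taste wastes some questions while it learns. We would like to know how many it must waste over its whole lifetime.

Wen et al. (2013) modeled this problem as a sequence of *episodes* with i.i.d. targets. Their algorithm SBS\* keeps a Dirichlet posterior over the preferences and uses the decision tree that is optimal for the posterior mean. They bounded its regret after $\tau$ episodes by $O(\sqrt{\tau\ln\tau})$. In their discussion, they observed that a union bound over all trees makes the regret $O(1)$ in $\tau$. They considered the resulting constant too large and left practical $O(1)$ bounds open.

In this work, we determine how small such a bound can be. We use the notation of the abstract, and the precise parameter ranges are given in the theorems.

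First, we show that for inverse-polynomially small gaps, no algorithm has a guarantee better than order $N^*D^2/\Delta$ (Theorem 1). The proof embeds an error-correcting code in a catalog of linear size.

Second, we propose an algorithm, `Regraft`, with total regret $O(N^*D^2\log^3(2n)/\Delta)$ on every instance (Theorem 2). A tree has $M-1$ questions to choose, and the union bound pays for all of them. Our bound shows that this is unnecessary.

Third, we show that SBS\* does pay this price. For small gaps and $M\le 2^{n/2}$, its worst-case regret under the uniform prior is of order $N^*MD/\Delta$ (Theorem 3). So a sharper analysis of SBS\* cannot reach the optimal bound. The cause is overfitting: a slightly inferior first question can lead to many tied choices, and SBS\* credits that question with the sampling noise in all of them.

Finally, we show that the difference between the two algorithms can be that between polynomial and exponential regret, if items of probability zero are allowed (Theorem 4).

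Section 2 defines the problem and Section 3 reviews prior work. Section 4 presents the algorithm. Section 5 proves the lower and upper bounds, and Section 6 gives the exponential separation. Section 7 discusses what remains open.

## 2. Problem Setup and Notation

A *catalog* consists of a set $\mathcal I$ of $M\ge2$ items and a set $\mathcal Q$ of $n$ questions that tell all items apart. We identify an item with the set of questions to which it answers yes. A *version space* is a nonempty set that consists of all items consistent with some answers.

A *policy* $T$ is a decision tree whose leaves are single items, and $N(T,i)$ is the depth of item $i$. Policies skip questions that are constant on the current version space. So they have $M-1$ internal nodes and depth at most $D=\min\{M,n\}$. Note that $\log_2M\le D$.

An *instance* is a catalog together with *preferences* $\pi^*$, a distribution over $\mathcal I$ with smallest entry $\pi^*_{\min}$. The *cost* of $T$ is $\sum_i\pi^*(i)N(T,i)$. The minimum cost is $N^*$, and the *excess* of $T$ is its cost minus $N^*$.

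**Definition 1.** *The **gap** $\Delta$ of an instance is the smallest positive excess of a policy.*

Several policies may be optimal. If all of them are, there is no regret, and we exclude this case.

In episode $t=0,1,\dots$, an algorithm chooses a policy $T_t$ from the past targets and its own randomness. A new target is then drawn independently from $\pi^*$ and identified by $T_t$.

**Definition 2.** *The **total regret** is $\mathbf{Reg}=\sum_{t\ge0}\mathbb E[\text{excess of }T_t]$.*

A regret bound that is $O(1)$ in the number of episodes is exactly a bound on $\mathbf{Reg}$.

Let $X(i)$ be the number of times that $i$ was the target before episode $t$. With prior $\mathrm{Dir}(\alpha)$, Algorithm SBS\* chooses
$$T_t\in\arg\min_T\sum_i\big(\alpha(i)+X(i)\big)N(T,i).\tag{1}$$
We write $\alpha_0=\sum_i\alpha(i)$. Our claims about SBS\* hold for every way of breaking ties.

In worst-case statements, $M$ and $n$ are upper bounds. An *$(M,n,\nu,\Delta)$-instance* has at most $M$ items, at most $n$ questions, $N^*\le\nu$, and gap $\Delta$. All constants are absolute. In particular, $c>0$ is sufficiently small and $D_0$ is sufficiently large.

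## 3. Related Work

With known preferences, our problem is generalized binary search (Dasgupta, 2005; Nowak, 2011). The repeated problem, Algorithm SBS\*, and the question that we answer are due to Wen et al. (2013).

Bounded regret under a gap is well understood in prediction with expert advice. For $K$ experts, i.i.d. losses in $[0,1]$, and a unique best expert, the optimal rate is $\Theta(\ln K/\Delta)$ (Gaillard et al., 2014; Mourtada & Gaïffas, 2019). Treating each of at most $(4n)^M$ policies as an expert gives $O(MD^2\log(2n)/\Delta)$. Huang et al. (2017) showed that following the leader, as in (1), has finite expected regret for stochastic linear losses on a polytope, under a nondegeneracy condition. The lower bound for experts chooses the losses freely, so it does not apply to depths in a tree. Theorem 2 shows that the factor $M$ from counting experts can in fact be removed.

In reinforcement learning, Dann et al. (2021) observed that a learner need not resolve close decisions in states that optimal policies never reach. This is the closest idea to ours. Their setting requires exploration, and their bounds sum over state-action pairs and grow logarithmically with time.

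We borrow several tools. Evaluating a maximizer on independent data is the standard remedy for maximization bias (van Hasselt, 2010). Optimizing early decisions against fixed later ones follows Bagnell et al. (2003). Our size penalty resembles the pruning rule of Kearns & Mansour (1998). Discarding errors below the gap is the clipping technique of Simchowitz & Jamieson (2019), and our tree decomposition is a weighted form of heavy paths (Sleator & Tarjan, 1983). The lower bounds use AND/OR precedence constraints (Möhring et al., 2004), Fano's inequality (Cover & Thomas, 2006), and the following result.

**Lemma 1.** *[Gallager (1963), Chapter 2] There is $c_0>0$ such that, for every sufficiently large multiple $m$ of $6$, some linear code $\mathcal X\subseteq\{0,1\}^m$ defined by $m/2$ parity checks, each on $6$ coordinates, has minimum distance $d_{\min}\ge c_0m$. In particular, $|\mathcal X|\ge2^{m/2}$.*

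## 4. Sequential Regrafting

Our algorithm stores a policy $S(U)$ for every version space $U$. From time to time, it uses fresh data to rebuild the top of each policy, and attaches stored policies below that top. The stored policies were fitted to older data, so their empirical costs are unbiased. Only the new top needs a complexity penalty.

### 4.1. Algorithm `Regraft`

A *crown* at $U$ is a partial policy $P$ for $U$, whose leaves are version spaces. Its size $|P|\ge0$ is its number of internal nodes. We write $P\circ S$ for the policy that attaches $S(V)$ to each leaf $V$ of $P$. Let
$$h=\lceil\log_2n\rceil+8,\qquad \rho=2^{1/h},\qquad L=\ln(8n).$$

> **Algorithm 1** `Regraft`$(\mathcal I,\mathcal Q)$
>
> Choose any policy $S_0(U)$ for each version space $U$.
>
> For phase $k=1,2,\dots$:
>
> 1. Use $S_{k-1}(\mathcal I)$ for $\lceil\rho^k\rceil$ episodes.
> 2. For each version space $U$, let $i_1,\dots,i_m$ be the targets of this phase that lie in $U$. Set $S_k(U)=\hat P\circ S_{k-1}$, where
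> $$\hat P\in\arg\min_{\text{crowns }P\text{ at }U}\ \sum_{j=1}^mN(P\circ S_{k-1},i_j)+D\sqrt{mL|P|/2}.$$

The algorithm does not know $\Delta$ or $N^*$. Step 2 can be solved by dynamic programming over pairs of a version space and a crown size. There can be exponentially many version spaces, as in the exact solution of (1).

### 4.2. The Effect of One Phase

Fix an optimal policy $T^*$ and identify its nodes with their version spaces. For a node $U$, let $w_U=\pi^*(U)$. Let $e_k(U)$ be the excess of the policy obtained from $T^*$ by replacing its subtree at $U$ with $S_k(U)$. We put $S_k=S_0$ for $k<0$. By Definition 1,
$$e_k(U)=0\quad\text{or}\quad e_k(U)\ge\Delta.\tag{2}$$
Define $\delta=(\rho-1)\Delta<\Delta$ and the increasing function $\psi(s)=\min\{s,\ s^3/\delta^2\}$.

**Lemma 2.** *Let $U$ be a node of $T^*$ with $w_U>0$, and let $P$ be a crown at $U$ that agrees with $T^*$ and has $|P|\ge1$. Let $\Lambda_P=D^2Lw_U|P|$. Then for every integer $k$,*
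$$\mathbb E\,e_k(U)\le\rho\sum_{V\text{ leaf of }P}\mathbb E\,e_{k-1}(V)+O\Big(\psi\big(\sqrt{\Lambda_P\rho^{-k}}\big)\Big).$$

*Proof.* Let $\Sigma=\sum_Ve_{k-1}(V)$, which is the excess of using $P\circ S_{k-1}$ at $U$. Let $\xi=(e_k(U)-\Sigma)_+$ and $s=\sqrt{\Lambda_P\rho^{-k}}$. We claim that $\mathbb E\xi^4=O(s^4)$. For $k\le0$ this holds because $\xi\le Dw_U\le s$.

For $k\ge1$, condition on the earlier phases and on the number $m$ of targets in $U$ during phase $k$. These targets are i.i.d. from $\pi^*(\cdot\mid U)$. Suppose that $m\ge1$. There are at most $(4n)^j$ crowns of size $j$, so $\sum_{P'}e^{-L|P'|}\le2$. Fix $y>0$. By Hoeffding's inequality, with probability at least $1-4e^{-y}$, the empirical and expected mean depths of every $P'\circ S_{k-1}$ differ by at most
$$D\sqrt{L|P'|/(2m)}+D\sqrt{y/(2m)}.$$
The first term is the penalty of $P'$ divided by $m$. Comparing $\hat P$ with $P$ on this event gives
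$$\xi\le w_UD\sqrt{2/m}\,\big(\sqrt{L|P|}+\sqrt y\big).$$
We integrate over $y$ and obtain
$$\mathbb E[\xi^4\mid m]=O\left(\frac{w_U^4D^4L^2|P|^2}{(m+1)(m+2)}\right).$$
This also holds for $m=0$, since $\xi\le Dw_U$. For $m\sim\mathrm{Bin}(t,w_U)$ we have $\mathbb E[1/((m+1)(m+2))]\le(tw_U)^{-2}$. Here $t\ge\rho^k$, which proves the claim.

Now suppose that $\xi<\delta$. If $\Sigma=0$, then $e_k(U)<\Delta$, so $e_k(U)=0$ by (2). Otherwise $\Sigma\ge\Delta$ by (2), so $e_k(U)\le\Sigma+\delta\le\rho\Sigma$. Therefore, in all cases,
$$e_k(U)\le\rho\Sigma+\xi\,\mathbb 1\{\xi\ge\delta\}.$$
The last term has expectation at most $\min\{\mathbb E\xi,\ \mathbb E\xi^3/\delta^2\}=O(\psi(s))$. □

## 5. Analysis

We begin with the lower bound for all algorithms. We then show that `Regraft` nearly attains it and that SBS\* does not.

### 5.1. A Lower Bound for All Algorithms

Our constructions use items of low probability to impose precedence constraints on the questions.

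Let $R$ be a finite set. A *rule* is a pair $(A,b)$ with $b\in R$ and $\emptyset\ne A\subseteq R\setminus\{b\}$. Given a set of rules, an order $\sigma:R\to\{1,\dots,|R|\}$ is *feasible* if, for each rule $(A,b)$, some element of $A$ precedes $b$.

The *ordering catalog* of these rules has two questions $f_a,z_a$ for each $a\in R$. Its *main items* are the sets $\{f_a\}$, which we denote by $a$. Its other items are *decoys*:

- the empty set;
- the *twin* $\{f_a,z_a\}$ of each $a\in R$;
- the *rule decoy* $\{f_b\}\cup\{f_a,z_a:a\in A\}$ of each rule $(A,b)$.

**Lemma 3.** *Any policy $T$ asks the item $\emptyset$ all questions $f_a$, in some order $\sigma$, and $N(T,a)\ge\sigma(a)+1$ for all $a\in R$. If equality holds for all $a$, then $\sigma$ is feasible. Every feasible order arises from a policy with equality for all $a$.*

*Proof.* Items $\emptyset$ and $a$ differ only on $f_a$, so they follow the same path until $f_a$ is asked. Item $a$ must also be asked $z_a$, because of its twin. This gives the inequality.

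If equality holds for $b$, then $b$ is asked only $z_b$ and the questions $f_a$ with $\sigma(a)\le\sigma(b)$. These separate $b$ from the decoy of $(A,b)$ exactly when some element of $A$ precedes $b$.

Conversely, ask the questions $f_a$ in a feasible order until the first yes, and then ask the corresponding $z_a$. This isolates every main item. Complete the policy arbitrarily. □

**Theorem 1.** *Let $D\ge D_0$, $3\le\nu\le D$, and $0<\Delta\le D^{-7}$. There is a catalog on which every algorithm, even one that knows $\nu$ and $\Delta$, has*
$$\mathbf{Reg}\ge c\,\nu D^2/\Delta$$
*for some $(M,n,\nu,\Delta)$-instance. The catalog and the value $\pi^*_{\min}>0$ do not depend on $\Delta$.*

*Proof.* We first make the optimal orders correspond to the words of a code. Then we perturb the preferences to favor one unknown word.

*The catalog.* Let $m$ be the largest multiple of $6$ with $30m\le D$, and take $\mathcal X$ from Lemma 1. The set $R$ consists of *literals* $(j,b)$, for $1\le j\le m$ and $b\in\{0,1\}$, and *anchors* $a_1,\dots,a_{2m}$. The rules are:

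1. $(\{a_{j-1}\},a_j)$ for $2\le j\le2m$;
2. $(\{(j,0),(j,1)\},a_j)$ for $j\le m$;
3. $(\{(j,b)\},a_{m+j})$ for $j\le m$ and both values of $b$;
4. $(\{(j,1-\omega_j):j\in F\},a_m)$ for the support $F$ of each parity check and each $\omega\in\{0,1\}^F$ of odd parity.

The ordering catalog has $8m$ questions and at most $29m$ items.

By the first three kinds of rules, $a_j$ is preceded by $j-1$ anchors and at least $j$ literals. So $\sigma(a_j)\ge2j$ in any feasible order. Equality for all $j$ forces $\sigma$ to have the form
$$\sigma_x:\quad(1,x_1),a_1,\dots,(m,x_m),a_m,\ (1,1-x_1),a_{m+1},\dots,(m,1-x_m),a_{2m}$$
for some $x\in\{0,1\}^m$. By the rules of the fourth kind, $\sigma_x$ is feasible exactly when $x\in\mathcal X$.

*Base preferences.* Let $B=(30m)^2$. Give weight $1$ to each decoy, $B^2$ to each literal, and $B^2+B$ to each anchor. Divide by the total weight $W=\Theta(m^5)$ to obtain $\bar\pi$. Each literal has probability $p\in[\frac1{5m},\frac1{4m}]$. The cost of a policy, multiplied by $W$, is
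$$B^2S_{\rm main}+BS_{\rm anchor}+S_{\rm decoy},$$
where each $S$ sums the depths of the indicated items. Each sum is an integer in $[0,B)$, so the three sums are minimized lexicographically. By Lemma 3, every $\bar\pi$-optimal policy therefore has depths $\sigma_x+1$ on the main items, for some $x\in\mathcal X$.

All $x\in\mathcal X$ occur. Indeed, for $x'\in\mathcal X$, the map $(j,b)\mapsto(j,b\oplus x'_j)$ permutes the rules. It thus induces a symmetry of the weighted catalog, which sends $\sigma_x$ to $\sigma_{x\oplus x'}$.

Let $\bar N$ be the optimal cost under $\bar\pi$. Every other cost is at least $\bar N+1/W$.

*Perturbation.* Let $0<\varepsilon\le1/(3mW)$. For $x\in\mathcal X$, obtain $\pi_x$ from $\bar\pi$ by moving probability $\varepsilon p$ from $(j,1-x_j)$ to $(j,x_j)$, for every $j$. The two literals of a coordinate are $2m$ positions apart in each $\sigma_{x'}$. So under $\pi_x$, a $\bar\pi$-optimal policy with order $\sigma_{x'}$ costs
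$$\bar N-2\varepsilon pm^2+4\varepsilon pm\,d_H(x,x'),$$
where $d_H$ is the Hamming distance. Any other policy costs at least
$$\bar N+1/W-8\varepsilon pm^2\ \ge\ \bar N+2\varepsilon pm^2.$$
Hence $\pi_x$ has gap $4\varepsilon pm\,d_{\min}=\Theta(\varepsilon m)$, and any policy that is optimal for $\pi_x$ determines $x$.

*Scaling.* Let $w=\nu/(4D)$. Add a question $g$ and an item $\{g\}$ of probability $1-w$, and multiply all other probabilities by $w$. The new item must be asked $g$ to separate it from $\emptyset$. If a policy does not begin with $g$, moving $g$ to the root saves at least $1-2w\ge1/2$. So $N^*\le1+wD\le\nu$, and the gap becomes
$$\Delta=4w\varepsilon pm\,d_{\min}=\Theta(w\varepsilon m).$$
As $\varepsilon$ varies, this takes every positive value up to $\Omega(D^{-6})$, which includes the required one. Moreover, $\pi^*_{\min}=w/W$.

*Information.* Draw $x$ uniformly from $\mathcal X$. The KL divergence from the scaled $\pi_x$ to the scaled $\bar\pi$ is at most their $\chi^2$ divergence, $2mwp\varepsilon^2\le w\varepsilon^2/2$. So for $t\le m/(4w\varepsilon^2)$, the first $t$ targets carry at most $m/8$ nats of information about $x$. By Fano's inequality, $T_t$ is optimal with probability at most
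$$\frac{m/8+\ln2}{(m/2)\ln2}\le\frac12.$$
The regret, averaged over $x$, is therefore at least
$$\frac{\Delta m}{8w\varepsilon^2}=\Omega(wm^3/\Delta)=\Omega(\nu D^2/\Delta).\qquad\square$$

Letting $\Delta\to0$ shows that no bound on total regret can depend only on $M$, $n$, $N^*$, and $\pi^*_{\min}$.

### 5.2. Analysis of Algorithm `Regraft`

**Theorem 2.** *On every instance, Algorithm* `Regraft` *has*
$$\mathbf{Reg}=O\left(\frac{N^*D^2\log^3(2n)}{\Delta}\right).$$

*Proof.* Phase $k+1$ uses $S_k(\mathcal I)$ for at most $4\rho^k$ episodes, so
$$\mathbf{Reg}\le4\sum_{k\ge0}\rho^k\,\mathbb E\,e_k(\mathcal I).\tag{3}$$
We bound each term by cutting $T^*$ into crowns, in a way that depends on $k$.

*Decomposition.* An internal node $U$ of $T^*$ is in *layer* $\ell\ge0$ if $2^{-\ell-1}<w_U\le2^{-\ell}$. Leaves and nodes of probability zero have $e_k=0$, and we ignore them. At most one child of a node lies in the layer of that node. So each layer splits into maximal paths, which we call *stems*. A stem $P$ is a crown at its top node, has a layer $\ell(P)$, and satisfies $|P|\le D$. The sum of $w_U$ over all internal nodes is $N^*$, and therefore
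$$\sum_{\text{stems }P}\Lambda_P\le2D^2LN^*.\tag{4}$$

Define the integer $\ell_k$ by $2^{-\ell_k-1}<\rho^k\Delta^2\le2^{-\ell_k}$. Each integer equals $\ell_k$ for at most $h$ values of $k$. Let $P_k$ be the crown formed by all nodes in layers $\ell<\ell_k$. It is empty if $\ell_k\le0$, and $|P_k|\le\min\{M,2^{\ell_k}N^*\}$.

Apply Lemma 2 to $P_k$, if it is nonempty, and then recursively to the remaining stems. Layers increase strictly from one stem to the next. So a stem $P$ with $\ell(P)\ge\ell_k$ is reached after at most $j=\ell(P)-\ell_k+1$ applications. Since $\psi$ is increasing,
$$\rho^k\,\mathbb E\,e_k(\mathcal I)=O\bigg(D\sqrt{L|P_k|\rho^k}+\sum_{P:\,\ell(P)\ge\ell_k}\rho^{k+j}\,\psi\big(\sqrt{\Lambda_P\rho^{j-k}}\big)\bigg).\tag{5}$$

*The top crowns.* Since $\rho^k\le2^{-\ell_k}/\Delta^2$, the first terms of (5) sum over $k$ to at most
$$\frac{hD\sqrt L}{\Delta}\sum_{\ell\ge1}\sqrt{\min\{M2^{-\ell},N^*\}}\le\frac{hD\sqrt L}{\Delta}\big(\sqrt{N^*}\log_2M+4\big).$$
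This is within the claimed bound, because $\log_2M\le D$ and $N^*\ge1$.

*The stems.* Fix a stem $P$. Let $\beta=\sqrt{2/\rho}$ and define $j_0$ by
$$\beta^{j_0}=\frac{D\sqrt{L|P|}}{\rho-1}.$$
We have $\rho-1\ge(\ln2)/h$ and $|P|\le D\le n$. Thus $j_0=O(h)$ and $\rho^{2j_0}=O(1)$.

Let $s=\sqrt{\Lambda_P\rho^{j-k}}$. The probability of the top node of $P$, divided by $\rho^k\Delta^2$, lies between $2^{-j}$ and $2^{2-j}$. Hence $\beta^{j_0-j}\le s/\delta\le2\beta^{j_0-j}$, and
$$\rho^{k+j}\psi(s)=\frac{\Lambda_P}{\delta}\,\rho^{2j}\min\Big\{\frac\delta s,\frac s\delta\Big\}\le\frac{2\Lambda_P}{\delta}\,\rho^{2j}\beta^{-|j-j_0|}.$$
Because $h\ge8$, we have $\rho^2/\beta\le2^{-3/16}$. So the right side decays geometrically on both sides of $j_0$, and its sum over $j$ is $O(\Lambda_P/\delta)$. Each $j$ arises from at most $h$ phases. The total contribution of $P$ to (3) is therefore $O(h^2\Lambda_P/\Delta)$. Summing over the stems with (4) completes the proof. □

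For $M\ge n$, the bound is at most $O(n^3\log^3(2n)/\Delta)$, however large the catalog is.

### 5.3. Analysis of Algorithm SBS\*

The next lemma describes how SBS\* is misled by a large family of slightly suboptimal policies. We write $\mathbf 1_i$ for the indicator vector of item $i$.

**Lemma 4.** *Consider an instance with at most $M$ items, at most $n$ questions, and gap $\Delta$. Let some items, called decoys, have probability $p_0\ge0$ each, and let depth vectors be restricted to the other items. Suppose that:*

1. *All optimal policies have the same depth vector $v^*$.*
2. *There are $J$ disjoint pairs $(i_j,i'_j)$ of non-decoys, all of probability $p>0$, a number $d>0$, and a vector $v$, such that each of the $2^J$ vectors $v+\frac d2\sum_j\pm(\mathbf 1_{i_j}-\mathbf 1_{i'_j})$ is the depth vector of a policy with excess $\Delta$.*
3. *With $G=dJ\sqrt p$,*
$$\Big(\sum_{i\text{ non-decoy}}\pi^*(i)(v_i-v^*_i)^2\Big)^{1/2}+nM\sqrt{p_0}\le\frac G{1000}.$$

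*If $\Delta\le dJp/600$ and $\alpha_0\le G^2/(600n\Delta)$, then SBS\* has $\mathbf{Reg}=\Omega(G^2/\Delta)$.*

*Proof.* Let $\tau=(G/(20\Delta))^2$ and fix an episode $t\in[\tau/2,\tau]$. The assumptions give $tp\ge450$, $t\Delta\le G\sqrt t/20$, and $\alpha_0n\le G\sqrt t/20$.

Let $\zeta_j=X(i_j)-X(i'_j)$ and $\Gamma=\sum_j|\zeta_j|$. We have $\mathbb E\zeta_j^2=2tp$ and $\mathbb E\zeta_j^4\le4(2tp)^2$. Hölder's inequality gives $\mathbb E|\zeta_j|\ge\sqrt{2tp}/2$. Also $\mathbb E\Gamma^2\le2tpJ^2$. By the Paley–Zygmund inequality, with probability at least $1/16$,
$$\frac d2\,\Gamma\ge\frac{dJ\sqrt{2tp}}8\ge\frac{G\sqrt t}6.$$

Next, let
$$Z=\Big|\sum_{i\text{ non-decoy}}(X(i)-t\pi^*(i))(v_i-v_i^*)\Big|+n\sum_{i\text{ decoy}}|X(i)-tp_0|.$$
Bounding each absolute value in expectation by its standard deviation gives $\mathbb EZ\le G\sqrt t/1000$. So $Z\le0.032\,G\sqrt t$ with probability at least $31/32$. Both events hold with probability at least $1/32$.

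Let $T$ be the policy from the second assumption that gives the smaller depth to the more frequent item in each pair. On both events, every optimal $T^*$ satisfies
$$\sum_i(\alpha(i)+X(i))\big(N(T,i)-N(T^*,i)\big)\le\alpha_0n+t\Delta+Z-\frac d2\Gamma<0.$$
Then no optimal policy solves (1). So each of $\Omega(\tau)$ episodes contributes at least $\Delta/32$ to the regret. □

**Theorem 3.** *(a) On every instance, SBS\* with prior $\mathrm{Dir}(\mathbf 1)$ has*
$$\mathbf{Reg}=O\big(N^*MD/\Delta+MD\log(2D)\big).$$

*(b) Let $D\ge D_0$, $M\le2^{n/2}$, $3\le\nu\le D$, and $0<\Delta\le M^{-10}$. There is a catalog on which SBS\*, with any Dirichlet prior such that $\alpha_0\le cM/\Delta$, has*
$$\mathbf{Reg}\ge c\,\nu MD/\Delta$$
*for some $(M,n,\nu,\Delta)$-instance with $\pi^*_{\min}>0$.*

*Proof of (a).* For $t\ge1$, SBS\* minimizes the cost under the weights $\hat\pi(i)=(X(i)+1)/t$. Let $H=\|\sqrt{\hat\pi}-\sqrt{\pi^*}\|_2$. By the triangle inequality in a weighted $\ell_2$ norm, the square roots of the costs of any policy under $\hat\pi$ and $\pi^*$ differ by at most $\sqrt DH$. So the excess $E_t$ of $T_t$ satisfies $\sqrt{N^*+E_t}\le\sqrt{N^*}+2\sqrt DH$, that is,
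$$E_t\le4\sqrt{DN^*}\,H+4DH^2.$$

Write $tH^2=\sum_i(\sqrt{X(i)+1}-\sqrt{\lambda_i})^2$ with $\lambda_i=t\pi^*(i)$. The $i$-th summand is at most $(X(i)+1-\lambda_i)^2/\lambda_i$ if $\lambda_i\ge1$, and at most $X(i)+1$ otherwise. In both cases, binomial moment bounds show that its third moment is $O(1)$. By Minkowski's inequality, $\|H^2\|_3=O(M/t)$. Hence
$$\|E_t\|_3=O\big(\sqrt{A/t}+MD/t\big),\qquad A=N^*MD.$$

Since $E_t\le D$, the episodes $t<MD/N^*$ contribute $O(MD\log(2D))$. In later episodes, $\|E_t\|_3=O(\sqrt{A/t})$. Moreover, $E_t\le E_t^3/\Delta^2$ by the definition of the gap. So these episodes contribute
$$O\Big(\sum_{t\ge1}\min\big\{(A/t)^{1/2},\ (A/t)^{3/2}/\Delta^2\big\}\Big)=O(A/\Delta).\qquad\square$$

*Proof of (b).* If $M<3n$, the claim follows from Theorem 1. So let $M\ge3n$. We build a catalog with two candidate first questions. One fixes the order within each of many blocks, and the other leaves these orders free.

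*The catalog.* Let $m$ be the largest even integer with $m\le n/5$, and let $r$ be the largest integer with $3m2^r+4\le M$. Then $2\le r\le n/2$ and $m2^r=\Theta(M)$.

Start with the ordering catalog on $\{1,\dots,m\}$ with rules $(\{a-1\},a)$ for $a\ge2$. It has $3m$ items. Add *index questions* $y_1,\dots,y_r$ and three questions $g_0,g_1,z$. The new items are as follows.

- For each *block* $Y\subseteq\{y_1,\dots,y_r\}$ and each old item $i$, there is a copy $Y\cup i$. Copies of rule decoys also contain $g_1$ and $z$.
- Let $u_0,u_1$ be the copies of main item $1$ in two different blocks. There are decoys $u_0\cup\{g_0,z\}$ and $u_1\cup\{g_1,z\}$.
- There is a *hub* $o=\{g_0,g_1\}$ and a decoy $o\cup\{z\}$.

This uses at most $M$ items and $n$ questions. The hub has probability $1-w$, where $w=\nu/(4n)$.

The hub must be asked $z$ and one of $g_0,g_1$. Call a policy *admissible* if the hub has depth $2$. Any other policy has excess at least $1-3w\ge1/4$, because we can precede it by $g_0$ and, after a yes, by $z$. In particular, $N^*\le2+wn\le\nu$.

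*Two types of policies.* Consider an admissible policy. Its root is $g_0$, $g_1$, or $z$. Each main item must be asked all index questions, to separate it from its copies. Let $\sigma_Y$ be the order in which the decoy $Y$ is asked $f_1,\dots,f_m$. As in Lemma 3, main item $a$ of block $Y$ has depth at least $r+2+\sigma_Y(a)$. Call the amount above this bound its *surplus*. The sum $S_{\rm main}$ of the depths of the main items is a constant plus the total surplus.

If the root is $z$, all main items follow the hub to $g_0$ or $g_1$, and all have positive surplus. If the root is $g_b$, then $u_{1-b}$ has positive surplus, because it must be asked $g_{1-b}$ or $z$.

Say that an admissible policy has *type $b$* if its root is $g_b$ and its total surplus is $1$. Call it *good* if, in addition, $u_0$ and $u_1$ come first in the orders of their blocks. Good policies of both types exist. After a no to $g_b$, ask the index questions, use Lemma 3 with the identity order, and finally ask $z$ to isolate $u_{1-b}$.

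In a policy of type $0$, a main item $a\ge2$ has no surplus, so only $f_{a-1}$ can separate it from its rule decoy. Thus every $\sigma_Y$ is the identity, and all policies of type $0$ agree on the depths of the non-decoys.

*Preferences.* Let $s_b$ be the minimum of $S_{\rm decoy}$ over good policies of type $b$. Let $\kappa=s_0-s_1$, so that $|\kappa|\le Mn$, and let $B=4Mn^2$. Give weight $1$ to each decoy and $B^2$ to each main item. Add $B+\kappa$ to the weight of $u_0$ and $B$ to that of $u_1$. Without the hub, the weighted cost is
$$B^2S_{\rm main}+B\big(N(T,u_0)+N(T,u_1)\big)+\big[\kappa N(T,u_0)+S_{\rm decoy}\big].$$
The bracket varies by less than $B$, and the last two terms together vary by less than $B^2$. So every minimizer among admissible policies is good. A good policy of type $b$ has $N(T,u_0)=r+3+b$. By the choice of $\kappa$, there are minimizers of both types.

Now add $\eta\in(0,1/n]$ to the weight of $u_0$. The minimizers of type $0$ remain optimal, and those of type $1$ cost $\eta$ more. All other admissible policies cost at least $\eta$ more, since the old costs were integers and $\eta(r+4)\le1$.

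Scale the weights to sum to $w$. The gap is then $w\eta/(W+\eta)$, where $W=O(M^3n^4)$ is the old total weight. It takes every positive value up to $\Omega(M^{-3}n^{-6})$, so we can make it equal to $\Delta$.

*Free orders.* Take a minimizer of type $1$. Its no branch at the root contains no rule decoys. Every item in this branch is asked all index questions. This is clear for items that have a copy in every block. The only other item is $u_0\cup\{g_0,z\}$, which follows $u_0$ until $g_0$ or $z$ is asked. No other main item is asked that question, so $u_0$ has already been separated from all its copies.

We may therefore ask the index questions first in this branch, without increasing any depth. In each of the $2^r-2$ blocks that contain neither $u_0$ nor $u_1$, the remaining items and their weights are invariant under permutations of $\{1,\dots,m\}$. By relabeling subtrees, we can choose the orders of these blocks independently and arbitrarily, and the excess stays $\Delta$.

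In these blocks, pair main item $a\le m/2$ with $a+m/2$. The first two assumptions of Lemma 4 hold with
$$d=m/2,\qquad J=(2^r-2)m/2,\qquad p=\Theta(w/M),\qquad p_0=p/B^2.$$
Thus $G^2=\Theta(n^2wM)=\Theta(\nu Mn)$ and $dJp=\Theta(\nu)$. The hub has depth $2$ in all these policies, so the left side of the third assumption is at most $(n+1)\sqrt w=O(G/\sqrt M)$. Since $M$ is large, Lemma 4 applies and proves the claim. □

Our results so far combine as follows.

**Corollary 1.** *Let $D\ge D_0$, $3\le\nu\le D$, and $0<\Delta\le D^{-7}$. The minimax total regret over $(M,n,\nu,\Delta)$-instances lies between $\Omega(\nu D^2/\Delta)$ and $O(\nu D^2\log^3D/\Delta)$. If also $M\le2^{n/2}$ and $\Delta\le M^{-10}$, the worst-case total regret of SBS\* with prior $\mathrm{Dir}(\mathbf 1)$ is $\Theta(\nu MD/\Delta)$.*

*Proof.* The minimax lower bound is Theorem 1. For the upper bound, use Theorem 2 if $n\le M$ and Theorem 3(a) otherwise. The last claim is Theorem 3. □

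## 6. An Exponential Separation

In Theorem 3(b), the factor $1/\Delta$ is itself polynomial in $M$. One may suspect that the dependence on $M$ in Theorem 2 is only hidden in the gap. The following example shows that it is not.

**Theorem 4.** *For $n\ge D_0$ and $0<\Delta\le c$, there is an instance with $n$ questions, $M=\Theta(2^n)$ items, some of probability zero, and gap $\Delta$, on which SBS\* has $\mathbf{Reg}=\Omega(M/\Delta)$ for every Dirichlet prior with $\alpha_0\le cM/(n\Delta)$.*

*Proof.* Let $r=n-4$. The questions are $y_1,\dots,y_r,f,f',g_0,g_1$. Each block $Y\subseteq\{y_1,\dots,y_r\}$ has two main items, $Y$ and $Y\cup\{f,f'\}$.

- If $y_1\in Y$, the block has two decoys, obtained by adding $g_0$ to its main items.
- If $y_1\notin Y$, it has the single decoy $Y\cup\{f,g_0\}$.

There is also a hub $o=\{g_0,g_1\}$. Decoys have probability zero. The main items share probability $\mu=4(1+\Delta)/7$ equally, and the hub has probability $\lambda=1-\mu$. Note that $3\mu/4-\lambda=\Delta$.

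Each main item must be asked all $y_j$ and one of $f,f'$. In a block with $y_1\in Y$, both main items must also be asked $g_0$. In a block with $y_1\notin Y$, either both are asked $g_0$, or the decoy follows one of them past the question that separates them. That item then needs another question, which is not $g_1$. So a main item is asked at least $r+7/4$ questions other than $g_1$ on average.

Let $V=2\lambda+\mu(r+2)$. We consider the three possible kinds of roots.

*The root is $g_0$.* The no branch contains exactly the main items, and every policy gives all of them depth $r+2$. The hub has depth at least $2$, with equality if $g_1$ is asked next. The cost is either $V$ or at least $V+\lambda$.

*The root is $g_1$.* The cost is at least $\lambda+\mu(r+11/4)=V+\Delta$. Equality is attained by asking all $y_j$, then either $f$ or $f'$, and then one more question where needed. In each block with $y_1\notin Y$, the choice between $f$ and $f'$ decides which main item has depth $r+2$ and which has depth $r+3$.

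*The root is another question.* The hub answers no, along with some decoy and half of the main items, including $\emptyset$. If the hub has depth $2$, its second question must be $g_1$, and the cost is at least $V+\mu/4$. Otherwise the cost is at least $V+\lambda-\mu/4$. For $\Delta\le1/7$, both values are at least $V+1/7$.

Therefore $N^*=V$, the gap is $\Delta$, and all optimal policies agree on the depths of the non-decoys. Pair the two main items of each block with $y_1\notin Y$. Lemma 4 applies with $d=1$, $J=2^{r-1}$, $p=\mu2^{-r-1}$, and $p_0=0$. Indeed, $G^2=\Theta(M)$, $dJp=\mu/4$, and $|v_i-v_i^*|\le1$ for all non-decoys. □

Take $\Delta=c/n$. Then SBS\* has regret $\Omega(n2^n)$ under every Dirichlet prior with $\alpha_0\le M$. This includes the uniform prior, and also priors whose mean is arbitrarily close to $\pi^*$. On the same instance, `Regraft` has regret $O(n^4\log^3n)$.

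## 7. Conclusions and Discussion

We studied how far the $O(1)$ regret bound of Wen et al. (2013) can be improved. In the ranges of Corollary 1, the best possible guarantee is of order $N^*\min\{M,n\}^2/\Delta$, up to logarithmic factors. Algorithm SBS\* with the uniform prior attains it when $M=O(n)$. For larger catalogs, it exceeds this rate by a factor of order $M/n$.

This is consistent with the Bayesian optimality of SBS\*, which is a statement about averages over the prior. Our examples contain many exact ties. A Dirichlet prior gives such ties probability zero, so SBS\* treats every fluctuation between tied items as a real opportunity to save questions.

Three issues remain. First, our minimax bounds differ by a factor $O(\log^3D)$. Second, the gap is a global quantity, and a single close decision in a rarely visited subtree makes it small. A bound in terms of local gaps would be more informative. Third, our results concern regret against the optimal tree. They do not address the scaled regret of the greedy algorithm SBS, or what can be achieved in polynomial time.
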